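# Sharing an LRU Cache with Few Slices: Sharp Bounds in the Characteristic Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache shared by $K$ content providers can be divided into LRU slices, one for each set of providers that have files in common. This may take $2^K-1$ slices. We determine how much is lost when only a few are available. We assume Poisson requests and unit-size files, and work in the characteristic time model, which is exact in the large-cache limit. For the aggregate hit probability, the worst-case loss with $P$ slices is asymptotically $c/P^2$, for an explicit constant $c\approx0.37$. Thirteen slices always come within one percentage point of the best partition, whatever the number of providers. Now suppose that every provider must keep its own hit probability to within a fixed $\varepsilon$, and that each has at least a share $a$ of the traffic. Then, as $a\to0$, the worst case takes $(1+o(1))\ln(1/a)/\delta(\varepsilon)$ slices, for an explicit function $\delta(\varepsilon)\sim2e\varepsilon$. Spreading files over slices by hashing improves the factor $1/\varepsilon$ to $1/\sqrt\varepsilon$. With no bound on the traffic shares, exponentially many slices can be necessary.

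## I. Introduction

Network caches carry the traffic of many content providers (CPs). When all requests enter one LRU list, rarely reused files of one provider displace useful files of another. Dividing the cache into slices prevents this, but every slice is a list that has to be monitored and sized.

Dehghan, Chu, Nain and Towsley [1] showed that partitioning is asymptotically at least as good as sharing. For overlapping catalogs, they group the files according to the set of CPs that serve them and give every group a slice. They note that the number of slices can then be exponential in the number of CPs. This leads to the question studied here: *how many of these slices are actually needed?*

The answer depends on whether one protects the total hit rate or the hit rate of each provider. We use the model of [1]: Poisson requests, unit-size files, slices made of groups, and the characteristic time description of LRU. Popularities and overlaps are arbitrary. Our contributions are as follows.

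- For the aggregate hit probability, we find the worst-case loss with $P$ slices up to a factor $1+o(1)$. It is of order $1/P^2$, uniformly in the number of CPs. We also show that 13 slices lose at most $0.01$.
- For guarantees to individual CPs with a fixed tolerance, we find the exact asymptotic number of slices in terms of the smallest traffic share. For $K$ equally busy CPs it is logarithmic in $K$.
- We show that dividing groups by a hash function gives a quadratic improvement in the dependence on the tolerance. We find the sharp constant when the smallest share tends to zero faster than every power of the tolerance.
- We show that, with unbounded traffic ratios, $o(2^K)$ slices can leave all CPs but one with almost no hits.

Section II describes the model. Section III treats the aggregate hit probability, and Section IV treats individual CPs. Section V discusses the scope of the results and related work, and Section VI concludes. The longer proofs are in the appendices.

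## II. Problem Setting & Basic Model

CP $k$, for $k=1,\dots,K$, serves a finite set $S_k$ of unit-size files. It requests file $i$ according to an independent Poisson process of rate $\lambda_{k,i}\ge0$, where $\lambda_{k,i}=0$ for $i\notin S_k$. Write
$$r_i=\sum_k\lambda_{k,i}>0,\qquad \lambda_k=\sum_i\lambda_{k,i}>0,\qquad \lambda=\sum_k\lambda_k .$$

**Cache Partitioning:** A *group* $V_g$ consists of all files served by exactly the same set of CPs. An *allocation* assigns each group to an LRU slice and chooses real slice sizes with sum at most $C$. A slice of size zero counts as a slice.

**Cache Characteristic Time:** A slice with characteristic time $T\in[0,\infty]$ holds file $i$ with probability $1-e^{-r_iT}$. The value of $T$ is the one for which these probabilities sum to the slice size [2], [3]. If every file is replaced by $n$ files with the same rates and all sizes are multiplied by $n$, the LRU hit probabilities converge to these values as $n\to\infty$ [4, Prop. 4.4]. All results below concern this model.

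We call $T$ the *timer* of the slice and of its groups. With timer $T$, the memory and hit rate of group $g$ are
$$c_g(T)=\sum_{i\in V_g}(1-e^{-r_iT}),\qquad h_g(T)=\sum_{i\in V_g}r_i(1-e^{-r_iT}).$$
Groups with equal timers can share a slice without any change in performance. Hence *an allocation with at most $P$ slices is a vector $(T_g)$ with at most $P$ distinct entries and $\sum_gc_g(T_g)\le C$.* The hit probability of CP $k$ and the aggregate hit probability are
$$H_k=\frac1{\lambda_k}\sum_g\sum_{i\in V_g}\lambda_{k,i}(1-e^{-r_iT_g}),\qquad H=\frac1\lambda\sum_gh_g(T_g).$$

The function $c_g$ is concave in $T$. Also, $h_g$ is a concave function of $c_g$ [1, Lemma 1]. Indeed, $dh_g/dc_g$ is the mean of $r_i$ under weights proportional to $r_ie^{-r_iT}$, and its derivative in $T$ is minus the variance. This concavity is strict if the group contains two different rates.

**Splitting:** Hashing file names divides a large group into parts with the same popularity profile, as in [5]. We model this by a *split allocation*, in which each $T_g$ is a random variable with finitely many values. Memory and hit probabilities are then expectations, and the number of slices is the total number of values used. Allocations are unsplit unless we say otherwise.

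**One-Time Streams:** Our lower bounds use streams of requests that never repeat. A stream of rate $q$ adds $qT$ to the memory of its group and produces no hits. This is only a convenience, as the following argument shows.

Replace each stream by $n$ files of rate $q/n$. Every allocation that was feasible remains feasible, with no smaller hit rates. Conversely, take any sequence of $P$-slice allocations, split or not, for these finite workloads. Pass to a subsequence along which the timers converge in $[0,\infty]$ and the assignments converge. By Fatou's lemma, the limit is feasible for the workload with streams. The hit rates converge, because the replacement files produce hits at rate $O(C/n)$. Lower bounds proved with streams therefore carry over to finite catalogs.

## III. Few Slices for the Aggregate Hit Rate

Let $H^*$ be the largest aggregate hit probability of any allocation, and let $H^{(P)}$ be the largest with at most $P$ slices. Define
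$$L(P)=\sup\big(H^*-H^{(P)}\big),$$
where the supremum is over all $K$, all workloads and all $C$. For $s>0$, let
$$\kappa(s)=\max_{x>1}\frac{x(x-1)}{e^{xs}+x-1},\qquad A=\int_0^\infty\sqrt{\kappa(s)}\,ds. \tag{1}$$
The function $\kappa$ is positive, continuous and decreasing. The denominator in (1) is at least $e^{xs/4}(x-1)^{3/4}$, so
$$\kappa(s)\le\sup_{x\ge1}x^{5/4}e^{-xs/4}=O\big(s^{-5/4}e^{-s/8}\big). \tag{2}$$
Thus $A$ is finite. Numerically, $A\approx2.96$.

**Theorem 1.** *We have $L(13)\le0.01$ and*
$$\lim_{P\to\infty}P^2L(P)=\frac{A^2}{24}.$$
*The limit is the same if the CPs are required to have disjoint catalogs.*

To prove the theorem, we put a price on memory and round the best timer of each group to a common grid. The main point is that the cost of this rounding can be bounded without knowing the popularities.

### A. The Cost of a Wrong Timer

Fix a price $\theta>0$ and let $\Lambda_g=\sum_{i\in V_g}r_i$. The *profile* of group $g$ is
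$$\Phi(s)=\frac{h_g(s/\theta)-\theta c_g(s/\theta)}{\Lambda_g}=\sum_{i\in V_g}w_i\Big(1-\frac1{x_i}\Big)(1-e^{-x_is}),$$
where $x_i=r_i/\theta$, and the weights $w_i=r_i/\Lambda_g$ sum to one. Write $f(v)=e^v-1-v$.

**Lemma 1.** *Let $s\in[0,\infty]$ maximize a profile $\Phi$, and let $D(t)=\Phi(s)-\Phi(t)$.*

*(i) If $t\ge s$, then $D(t)\le t$. If $0<t\le s$, then $D(t)\le e^{-t-1}/t$.*

*(ii) If $s,t\in[s_0,\infty)$ with $s_0>0$, and $\gamma\ge\kappa(s_0)$, then $D(t)\le f(\gamma(s-t))/\gamma$.*

*Proof.* We have $\Phi'(v)=\sum_iw_i(x_i-1)e^{-x_iv}>-1$, which gives the first bound in (i). For $t\le s$,
$$D(t)=\sum_iw_i\Big(1-\frac1{x_i}\Big)(e^{-x_it}-e^{-x_is})\le\max_{x>1}(x-1)e^{-xt}=\frac{e^{-t-1}}t .$$

For (ii), observe that for all $x,v>0$,
$$x(x-1)e^{-xv}\le\kappa(v)\big(1+(x-1)e^{-xv}\big).$$
For $x>1$ this is (1). For $x\le1$ the left side is nonpositive and the right side is positive. Averaging with the weights $w_i$ gives
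$$-\Phi''\le\kappa\,(1+\Phi').$$
Hence $e^{\gamma v}(1+\Phi'(v))$ is nondecreasing on $[s_0,\infty)$. Since $\Phi'(s)=0$, we get $\Phi'(v)\le e^{\gamma(s-v)}-1$ for $s_0\le v\le s$, and the reverse inequality for $v\ge s$. Integrating between $s$ and $t$ proves (ii). ∎

### B. Meeting the Capacity Constraint

For upper bounds on $L(P)$, it suffices to consider *regular* instances. These are the instances in which $C$ lies strictly between zero and the number of files, and every group contains two different rates.

Other values of $C$ are trivial. To obtain two rates, add a file of vanishing rate to every group. This raises $H^{(P)}$ by at most $o(1)$. It lowers $H^*$ by at most $o(1)$, since every allocation is a limit of allocations with finite timers and memory strictly below $C$.

A *rounding rule* assigns to each $s\in[0,\infty]$ a random variable $\tau(s)$. We require that all values lie in one compact subset of $(0,\infty)$, and that the law of $\tau(s)$ be weakly continuous in $s$. The rule *has loss $\varepsilon$* if $\mathbb E D(\tau(s))\le\varepsilon$ for every profile with maximizer $s$.

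**Lemma 2.** *Consider a regular instance and a rule with loss $\varepsilon$. Let $s_g(\theta)$ maximize the profile of group $g$ at price $\theta$. For some $\theta$, the timers $\tau(s_g(\theta))/\theta$ have expected memory $C$ and satisfy $\mathbb EH\ge H^*-\varepsilon$.*

*Proof.* By strict concavity, $s_g(\theta)$ is unique. Since the profile is jointly continuous in $\theta$ and $s\in[0,\infty]$, the maximizer is continuous in $\theta$. So is the expected memory. It tends to zero as $\theta\to\infty$ and to the number of files as $\theta\to0$, so it equals $C$ for some $\theta$. At this price,
$$\lambda H^*-\theta C\le\sum_g\Lambda_g\Phi_g(s_g)\le\sum_g\Lambda_g\,\mathbb E\Phi_g(\tau(s_g))+\lambda\varepsilon=\lambda\,\mathbb EH-\theta C+\lambda\varepsilon.\qquad∎$$

The randomness is removed by a standard argument of Shapley–Folkman type.

**Lemma 3.** *Suppose that each of finitely many items has a lottery over finitely many options, and that each option has a memory and a hit rate. The lotteries can be changed so that one item uses at most two options and every other item uses one. The change preserves total expected memory and does not lower total expected hit rate.*

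*Consequently, a split allocation with $n$ slices can be replaced by an unsplit one with at most $n+1$ slices and no smaller $H$.*

*Proof.* With $m$ items, maximizing the hit rate at the given memory is a linear program with $m+1$ equality constraints. A basic optimal solution has at most $m+1$ positive variables, and every item has at least one. For the consequence, take the groups as items. Give the exceptional group its own slice, of size equal to its expected memory. Its hit rate does not fall, because $h_g$ is concave in $c_g$. ∎

### C. Thirteen Slices

*Proof of Theorem 1.* Table I lists points $t_j$ and numbers $\gamma_j$ such that
$$\gamma_j\ge\kappa(t_j),\qquad \gamma_j(t_{j+1}-t_j)^2\le0.08 .$$

**Table I.** A grid that works for every workload.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $t_j$ | .01 | .024 | .049 | .089 | .15 | .24 | .37 | .56 | .84 | 1.27 | 1.97 | 3.3 |
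| $\gamma_j$ | 390 | 128 | 50 | 21.4 | 9.8 | 4.7 | 2.2 | 1 | .42 | .16 | .042 | |

Each bound on $\kappa$ takes one evaluation to check. The condition $\gamma\ge\kappa(t)$ says that $(x-1)(x-\gamma)e^{-xt}\le\gamma$ for all $x>1$, and the left side is largest at
$$x=\frac{\gamma+1}2+\frac1t+\sqrt{\frac{(\gamma-1)^2}4+\frac1{t^2}} .$$

Round $s\le t_1$ to $t_1$, and round $s\ge t_{12}$ to $t_{12}$. By Lemma 1(i), this loses at most $0.01$. Round $s\in[t_j,t_{j+1}]$ to one of the two endpoints, with the probabilities for which $\mathbb Ee^{\gamma_j(s-\tau)}=1$. This defines a rounding rule.

For $s\in[t_j,t_{j+1}]$, Lemma 1(ii) gives $\mathbb ED(\tau)\le\mathbb E(\tau-s)$. Hoeffding's lemma [6] states that $\ln\mathbb Ee^Z\le\mathbb EZ+w^2/8$ when $Z$ lies in an interval of length $w$. With $Z=\gamma_j(s-\tau)$, it yields
$$\mathbb E(\tau-s)\le\gamma_j(t_{j+1}-t_j)^2/8\le0.01 .$$
Lemmas 2 and 3 now show that $L(13)\le0.01$. The limit is proved in Appendix A. ∎

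## IV. Few Slices for Individual Content Providers

An allocation with nearly the same aggregate hit rate may treat some CPs much worse. We now require that every CP be protected. An allocation *$\varepsilon$-matches* another if both fit in the capacity $C$ and its hit probabilities satisfy $H'_k\ge H_k-\varepsilon$ for all $k$. The allocation being matched is arbitrary. In particular, it can be the optimum for any of the utilities in [1].

Let $N(\varepsilon,a)$ be the least $P$ such that, whenever $\min_k\lambda_k/\lambda\ge a$, every allocation can be $\varepsilon$-matched with at most $P$ slices. Define $N_{\rm split}(\varepsilon,a)$ in the same way, but allow the matching allocation to be split.

We first show that the smallest traffic share limits the range of timers that matter.

**Lemma 4.** *Let $\min_k\lambda_k/\lambda\ge a$ and $0<\eta<1$. Every allocation is $\eta$-matched by one whose timers all lie in $[\eta^2a\,t/2,\ t]$, for some finite $t\ge0$.*

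*Proof.* Replace each $T_g$ by $\min(T_g,t)$. The largest resulting decrease in any $H_k$ is continuous in $t$ and vanishes as $t\to\infty$. If it is at most $\eta$ at $t=0$, we are done. Otherwise, choose $t$ so that it equals $\eta$, and let CP $k$ attain it.

Let $y_i\in[0,e^{-r_it}]$ be the decrease in the hit probability of file $i$. Then $\sum_i\lambda_{k,i}y_i=\eta\lambda_k$, and the memory freed is $\sum_iy_i$. Files with $r_it>1/\eta$ have $y_i\le e^{-1/\eta}\le\eta/2$. Therefore
$$\frac{\eta\lambda_k}2\le\sum_{i:\ r_it\le1/\eta}r_iy_i\le\frac1{\eta t}\sum_iy_i .$$
So at least $\lambda t_0$ memory is freed, where $t_0=\eta^2at/2$. Raising all smaller timers to $t_0$ costs at most $\sum_ir_it_0=\lambda t_0$ and lowers no hit probability. ∎

### A. Whole Groups

For $0<\varepsilon<1$, define $\rho\in(0,1)$ and $\delta=\delta(\varepsilon)>0$ by
$$\varepsilon=\max_{x>0}\big(e^{-\rho x}-e^{-x}\big)=(1-\rho)\rho^{\rho/(1-\rho)},\qquad \frac{e^\delta-1}{\delta}=\frac1\rho . \tag{3}$$
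The function $\delta$ is continuous and increasing, and $\delta(\varepsilon)\sim2e\varepsilon$ as $\varepsilon\to0$.

**Theorem 2.** *For $0<\eta<\varepsilon<1$ and $0<a\le1$,*
$$N(\varepsilon,a)\le2+\frac{\ln\big(2/(\eta^2a)\big)}{\delta(\varepsilon-\eta)} . \tag{4}$$
*For every fixed $\varepsilon\in(0,1)$,*
$$\lim_{a\to0}\frac{N(\varepsilon,a)}{\ln(1/a)}=\frac1{\delta(\varepsilon)} .$$
*The lower bound is attained with $\lfloor1/a\rfloor$ CPs of equal request rate.*

*Proof.* Apply Lemma 4. If $t=0$, one slice suffices. Otherwise, let $\rho$ and $\delta$ correspond to $\varepsilon-\eta$, and take the grid $\{e^{\delta(U+j)}:j\in\mathbb Z\}$ with $U$ uniform on $[0,1)$. Replace each timer $T$ by the unique grid point $T'$ in $[\rho T,\rho e^\delta T)$.

By (3), no file loses more than $\varepsilon-\eta$ in hit probability. Since $\ln(T'/(\rho T))$ is uniform on $[0,\delta)$, we have $\mathbb ET'=T$. By concavity of the $c_g$, the expected total memory does not increase, so some value of $U$ is feasible. Counting the grid points in the range of Lemma 4 gives (4).

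Letting $a\to0$ and then $\eta\to0$ gives the upper bound on the limit. The lower bound is proved in Appendix B. ∎

For example, take 1000 equally busy CPs with arbitrary overlaps, $\varepsilon=0.1$ and $\eta=0.01$. Then (4) gives 37 slices.

### B. Split Groups

Splitting a group between a shorter and a longer timer cancels the first-order rounding error. Define
$$\varphi(v)=\max_{x>0}\Big(\frac{xv}2-\frac{e^x}x\Big),\qquad \Psi(z)=\int_0^1\varphi\big(z^2u(1-u)\big)\,du .$$
On $[0,\infty)$, the function $\Psi$ is continuous and increases strictly from $-e$ to $\infty$. Let $z_0\approx4.6$ be its zero.

**Theorem 3.** *As $\varepsilon\to0$, uniformly in $a$,*
$$N_{\rm split}(\varepsilon,a)\le(1+o(1))\frac{\ln\big(2/(\varepsilon^4a)\big)}{z_0\sqrt\varepsilon}.$$
*If in addition $\ln(1/a)/\ln(1/\varepsilon)\to\infty$, then*
$$N_{\rm split}(\varepsilon,a)\sim\frac{\ln(1/a)}{z_0\sqrt\varepsilon}.$$

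*Proof.* See Appendix C. ∎

### C. Unbounded Traffic Ratios

Without a bound on the shares, a constant fraction of the $2^K-1$ possible slices can be indispensable.

**Theorem 4.** *For every $K\ge2$ and $0<\eta<1$, there are a workload and a capacity with the following properties. Some allocation has $H_k\ge1-\eta$ for all $k$. Every allocation with $P$ slices, split or not, has*
$$H_k\le\frac P{2^{K-2}}+\eta\qquad\text{for all }k<K .$$

*Proof.* List the nonempty subsets of $\{1,\dots,K-1\}$ as $Q_1,\dots,Q_G$, and let $M\ge2K$. Group $g$ is served by $Q_g\cup\{K\}$. It contains one file of total rate $M^g$. Each CP in $Q_g$ requests this file at rate 1, and CP $K$ supplies the rest. CP $K$ also sends the group a one-time stream of rate $\eta M^g/4$.

Let $x=\ln(4/\eta)$. The timers $xM^{-g}$ give $H_k\ge(1-\eta/4)(1-\eta/2)\ge1-\eta$ for every $k$. They fit in the capacity $C=G(1+\eta x/4)$, which does not depend on $M$.

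Now take any split allocation with $P$ slices, and put $Y_g=M^gT_g$. The capacity constraint gives $\mathbb EY_g\le4C/\eta$, so $\mathbb P(Y_g\ge\sqrt M)=O(M^{-1/2})$. When $Y_g\le M^{-1/2}$, the file of group $g$ is hit with probability at most $M^{-1/2}$.

A given timer $t$ has $M^gt\in(M^{-1/2},M^{1/2})$ for at most one $g$. Hence, for large $M$, all but at most $P$ of the files have hit probability at most $\eta/2$. Each CP $k<K$ divides its traffic equally among $2^{K-2}$ files, so $H_k\le P/2^{K-2}+\eta/2$. The remaining $\eta/2$ covers the passage to finite catalogs. ∎

## V. Discussions and Related Work

**Utilities and Fairness.** With the utilities $U_k(h)=h$, about $0.6/\sqrt\varepsilon$ slices achieve a small loss $\varepsilon$ for any number of CPs. Under proportional fairness, $U_k(h)=\ln h$, Theorem 4 shows that the loss in total utility can approach $(K-1)\ln(2^{K-2}/P)$ or more. By (4), an exponential number of slices at a fixed tolerance requires a smallest traffic share that is doubly exponentially small in $K$.

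**Scope.** The benchmark throughout is a partition into groups, as in [1]. The lower bounds do not cover placing individual files according to their popularity, or keeping separate copies of a file for different CPs. The upper bounds choose the slices with knowledge of the workload. We do not treat online adaptation or finite-size corrections to the characteristic time model.

**Related Work.** The characteristic time is due to Fagin [2] and Che et al. [3], and its convergence is studied in [4]. Sizing slices by equalizing marginal hit rates is classical [7]. The closest works are [1] and Tan et al. [8], which compare pooling with separation of given flows. Neither bounds the loss caused by a limit on the number of slices.

Grouping applications into shared partitions has been studied for processor caches by Brock et al. [9] and in KPart [10], which clusters applications heuristically. Talus [5] uses hash splitting to make miss curves convex. Quan et al. [11] reproduce separated LRU caches with one list that has several insertion points. We are not aware of earlier worst-case bounds, uniform over popularity distributions, on the number of slices needed for a given loss.

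The $P^{-2}$ law and the method of computing its constant from a local curvature come from quantization theory [12]. A similar law holds for finitely many priority classes [13]. Randomly shifted grids are also a standard device. The ingredients specific to LRU are the popularity-free curvature bound of Lemma 1, the range bound of Lemma 4, and the matching workloads.

## VI. Conclusion

We studied how many LRU slices are needed to retain the benefits of partitioning, under Poisson requests in the characteristic time model. For the aggregate hit rate, the worst-case number depends only on the tolerated loss. For guarantees to every provider, it grows logarithmically in the inverse of the smallest traffic share. It is exponential in the number of providers only when their request rates are extremely unequal.

## Appendix A: Proof of the Limit in Theorem 1

**Upper bound.** Fix $\eta\in(0,1)$ and let $\sigma\to0$. Put $t_j=\sigma^3(1+\eta)^j$, and let $J$ be the first index with $t_J\ge3\ln(1/\sigma)$. Then $J=O(\ln(1/\sigma))$. For $0\le j<J$, call $[t_j,t_{j+1}]$ block $j$, and set
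$$\gamma_j=\kappa(t_j),\qquad d_j=\min\big(\sigma/\sqrt{\gamma_j},\ \eta/\gamma_j\big).$$

The grid of block $j$ consists of its two endpoints and the points of the lattice $t_j+d_j(U+\mathbb Z)$ that lie in it, where $U$ is uniform on $[0,1)$. Round $s$ to the nearest grid point of its block. Round $s<t_0$ to $t_0$ and $s>t_J$ to $t_J$. At each fixed $s$ this map is almost surely continuous, so it is a rounding rule.

In block $j$, the error $|\tau(s)-s|$ is at most the distance from $s$ to the lattice. That distance is uniform on $[0,d_j/2]$. Since $f(v)\le e^{|v|}v^2/2$, Lemma 1(ii) gives
$$\mathbb ED(\tau(s))\le e^\eta\gamma_jd_j^2/24\le e^\eta\sigma^2/24 .$$
Outside the blocks, Lemma 1(i) bounds the loss by $\sigma^3$. For small $\sigma$, the rule therefore has loss $e^\eta\sigma^2/24$.

The number $n_j$ of grid points in block $j$ is, for every $U$, at most
$$3+\eta t_j\sqrt{\gamma_j}/\sigma+t_j\gamma_j .$$
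Since $\kappa$ decreases and $\eta t_j=(1+\eta)(t_j-t_{j-1})$, we have $\sum_j\eta t_j\sqrt{\gamma_j}\le(1+\eta)A$. By (2), $\sum_jt_j\gamma_j=O(\sigma^{-3/4})$, and $B=\sup_ss\sqrt{\kappa(s)}$ is finite. Consequently,
$$\sum_jn_j+\max_jn_j\le\frac{(1+\eta)A+B\eta+o(1)}\sigma . \tag{5}$$

Choose $\theta$ by Lemma 2. Attach each group to a block containing $s_g(\theta)$, or to the nearest block if there is none. The total memory and hit rate of a block form a bounded function of $U$ with values in $\mathbb R^2$. Its mean lies in the convex hull of its values, so $U$ can be replaced, block by block, by a finite lottery.

Apply Lemma 3 with blocks as items and shifts as options. One block then uses at most two shifts, and every other block uses one. The result is a split allocation whose number of slices is at most the right side of (5). A second application of Lemma 3 removes the splitting with one more slice. Hence
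$$\limsup_{P\to\infty}P^2L(P)\le e^\eta\big((1+\eta)A+B\eta\big)^2/24 .$$
Now let $\eta\to0$.

**Lower bound.** Fix $0<\alpha<\beta<\infty$ and $\eta\in(0,1)$. Let $u(s)=\int_0^s\sqrt\kappa$ and $A'=u(\beta)-u(\alpha)$. Take $G=P^2$ points $s_g$ with $u(s_g)=u(\alpha)+gA'/G$. Let $x_g$ attain the maximum in (1) at $s_g$. The $x_g$ are bounded in terms of $\alpha$ and $\beta$, because $\kappa(\beta)\le x_g^2e^{-\alpha x_g}$.

CP $g$ has a private catalog of $m_g$ files of rate $x_g$, together with a one-time stream of rate
$$q_g=m_gx_g(x_g-1)e^{-x_gs_g}.$$
Its total rate is $\Lambda_g=m_gx_g+q_g$. Choose the integers $m_g$ so that $\Lambda_g\ge(1-\eta)\lambda/G$ for all $g$.

We have $q_g/\Lambda_g=\kappa(s_g)/x_g$. At price 1, the function $\Phi_g=(h_g-c_g)/\Lambda_g$ therefore satisfies
$$\Phi_g'(t)=\frac{\kappa(s_g)}{x_g}\big(e^{x_g(s_g-t)}-1\big),\qquad D_g(t):=\Phi_g(s_g)-\Phi_g(t)=\frac{\kappa(s_g)}{x_g^2}f\big(x_g(s_g-t)\big).$$
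Set $C=\sum_gc_g(s_g)$. The timers $s_g$ are then optimal, and every allocation satisfies
$$\lambda(H^*-H)\ge\sum_g\Lambda_gD_g(T_g).$$

As $t\to s_g$, we have $D_g(t)\sim(u(t)-u(s_g))^2/2$, uniformly in $g$ and $P$. Moreover, $D_g$ increases as $t$ moves away from $s_g$. So for some $y_0>0$ depending only on $\alpha,\beta,\eta$,
$$D_g(t)\ge\tfrac{1-\eta}2\min\big(|u(t)-u(s_g)|,\ y_0\big)^2\qquad\text{for all }t .$$

If the allocation has $P$ slices, at most $P(2yG/A'+1)$ groups have $|u(T_g)-u(s_g)|\le y$. For large $P$, it follows that
$$H^*-H\ge(1-\eta)^2\int_0^{A'/(2P)}y\Big(1-\frac{2Py}{A'}-\frac1P\Big)dy=(1-\eta)^2\frac{A'^2}{24P^2}\Big(1-\frac3P\Big).$$
Let $P\to\infty$, and then let $\eta\to0$, $\alpha\to0$ and $\beta\to\infty$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

Let $\rho$ and $\delta$ correspond to $\varepsilon$. The maximum in (3) is attained at $x=\ln(1/\rho)/(1-\rho)>1$. Take $K=\lfloor1/a\rfloor$ CPs, each with request rate $x$. Fix an integer $m\ge1$ and let
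$$n_j=\lceil me^{j/m}\rceil\in\big[me^{j/m},\ me^{(j+1)/m}\big].$$

For $j=1,\dots,J$, group $j$ is served by its own set of $(m+1)n_j$ CPs. Of these, $n_j$ request one common file, and the other $mn_j$ send one-time streams. Choose $J$ as large as $K$ permits, so that $J/m=\ln K-O_m(1)$. Any remaining CPs request one further file, which forms a separate group.

Give group $j$ the timer $1/n_j$, and give the extra group the timer $\infty$. This allocation fits in $C=J(mx+2)$.

Suppose that timers $T'_j$ with at most $P$ values $\varepsilon$-match it. The common file of group $j$ must then satisfy $e^{-xn_jT'_j}\le e^{-x}+\varepsilon=e^{-\rho x}$. The streams occupy $mx\sum_jn_jT'_j\le C$. Hence
$$n_jT'_j\ge\rho\quad\text{for all }j,\qquad\sum_jn_jT'_j\le Je^{2/m}. \tag{6}$$

Consider a slice with timer $t$ that contains groups $j_1<\dots<j_s$. We have $n_{j_l}t\ge\rho\,n_{j_l}/n_{j_1}\ge\rho e^{(l-2)/m}$. The slice therefore contributes at least
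$$\rho e^{-1/m}\,\frac{e^{s/m}-1}{e^{1/m}-1}\ge\rho me^{-2/m}\big(e^{s/m}-1\big)$$
to the sum in (6). Add these bounds over the $P$ slices, allowing $s=0$, and apply Jensen's inequality. With $y=J/(mP)$, we obtain
$$\frac{e^y-1}y\le\frac{e^{4/m}}\rho .$$
Thus $y\le\delta_m$, where $\delta_m\to\delta$ as $m\to\infty$. This gives $P\ge(\ln K-O_m(1))/\delta_m$. Let $a\to0$ and then $m\to\infty$. ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** Apply Lemma 4 with $\eta=\varepsilon^2$. As before, we may assume $t>0$. Put $d=z_0\sqrt\varepsilon$, and take the grid $\{e^{d(U+j)}:j\in\mathbb Z\}$ with $U$ uniform on $[0,1)$.

For a timer $T$, let $u\in[0,1)$ be such that $Te^{-ud}$ is a grid point. Then $u$ is uniform. Put $v=z_0^2u(1-u)$ and $\widetilde T=T(1+\varepsilon\varphi(v))$. Split the group between the two grid neighbors of $\widetilde T$, so that its new timer $T'$ has mean $\widetilde T$. Let $Y=T'/T$.

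Fix $U$, and rescale the grid by $1/T$. The variance of $Y$ is the product of the distances from $1+\varepsilon\varphi(v)$ to its two neighbors. As a function of the point, this product is $O(d)$-Lipschitz near 1. At 1 it equals $d^2u(1-u)+O(d^3)$. Since $\varphi(v)$ is bounded,
$$\mathbb E(Y-1)=\varepsilon\varphi(v),\qquad\mathbb E(Y-1)^2=\varepsilon v+O(\varepsilon^{3/2}),\qquad|Y-1|=O(\sqrt\varepsilon).$$

The third derivative of $y\mapsto e^{-xy}$ is bounded on $y\ge1/2$, uniformly in $x>0$. By Taylor's theorem and the definition of $\varphi$, a file with $r_iT=x$ loses
$$\mathbb Ee^{-xY}-e^{-x}=\varepsilon xe^{-x}\Big(\frac{xv}2-\varphi(v)\Big)+O(\varepsilon^{3/2})\le\varepsilon+O(\varepsilon^{3/2}).$$

Averaging also over $U$ gives $\mathbb EY=1+\varepsilon\Psi(z_0)=1$. By concavity of the $c_g$, some value of $U$ is feasible. We have matched the allocation to within $\varepsilon+O(\varepsilon^{3/2})$ using at most $\ln(2/(\varepsilon^4a))/d+O(1)$ slices. Decreasing $\varepsilon$ by a factor $1-O(\sqrt\varepsilon)$ proves the bound.

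**Lower bound.** Fix $z_1>z_0$ and $\eta>0$. For a finite set $X\subset(0,\infty)$, define $\varphi_X$ and $\Psi_X$ by restricting the maximum to $x\in X$. Choose $X$ so that $\Psi_X(z_1)>0$. The implicit constants below may depend on $X$ and $\eta$.

For $j=1,\dots,J$, let $T_j=e^{-j\varepsilon}$. Group $j$ is served by its own $|X|+1$ CPs. For each $x\in X$, one of them requests a separate file at rate $x/T_j$. The last one sends a one-time stream of rate $1/(\varepsilon^2T_j)$. The timers $T_j$ fit in $C=J(\varepsilon^{-2}+|X|)$.

The smallest traffic share is at least a constant times $\varepsilon^3e^{-J\varepsilon}$. We may therefore take
$$\ell:=J\varepsilon=\ln(1/a)-O(\ln(1/\varepsilon))\sim\ln(1/a).$$

Suppose that a split allocation $(T'_j)$ with $P$ slices $\varepsilon$-matches this one. Since $z_0>1$, we may assume $P\le\ell/\sqrt\varepsilon$. With $Y_j=T'_j/T_j$, the matching and capacity constraints give
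$$\mathbb Ee^{-xY_j}\le e^{-x}+\varepsilon\quad(x\in X),\qquad\sum_j(\mathbb EY_j-1)\le J|X|\varepsilon^2. \tag{7}$$

Cut the interval $[-\ell,0]$ at the logarithms of the slice timers that lie in it. Add at most $\eta\ell/\sqrt\varepsilon$ further cuts, so that no piece is longer than $\sqrt\varepsilon/\eta$. This leaves $n\le P+\eta\ell/\sqrt\varepsilon+1$ pieces. Write their lengths as $\zeta_1\sqrt\varepsilon,\dots,\zeta_n\sqrt\varepsilon$, so that $\sum_\nu\zeta_\nu=\ell/\sqrt\varepsilon$.

Suppose that $\ln T_j$ lies at relative position $u$ in a piece of length $\zeta\sqrt\varepsilon$. Then $Y_j$ avoids the open interval $(e^{-u\zeta\sqrt\varepsilon},e^{(1-u)\zeta\sqrt\varepsilon})$. Outside this interval, the convex function $e^{-xy}$ lies above its secant line through the two endpoints. This line has slope $-xe^{-x}(1+O(\sqrt\varepsilon))$, and its value at 1 is
$$e^{-x}\Big(1+\tfrac12\varepsilon x^2\zeta^2u(1-u)\Big)+O(\varepsilon^{3/2}).$$
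Take expectations, use the first inequality in (7), and maximize over $x\in X$. This gives
$$\mathbb EY_j-1\ge\varepsilon\,\varphi_X\big(\zeta^2u(1-u)\big)-O(\varepsilon^{3/2}).$$

The points $\ln T_j$ are spaced $\varepsilon$ apart. The function $u\mapsto\varphi_X(\zeta^2u(1-u))$ is bounded and Lipschitz, uniformly for $\zeta\le1/\eta$. Its sum over the points in one piece is therefore $\zeta\Psi_X(\zeta)/\sqrt\varepsilon+O(1)$. Sum over all pieces, and use $n=O(\ell/\sqrt\varepsilon)$ and the second inequality in (7). We get
$$\sum_\nu\zeta_\nu\Psi_X(\zeta_\nu)\le O(\sqrt\varepsilon)\sum_\nu\zeta_\nu .$$

The function $\Psi_X$ is increasing and convex on $[0,\infty)$, so $\zeta\Psi_X(\zeta)$ is convex. By Jensen's inequality, the mean $\bar\zeta=\ell/(n\sqrt\varepsilon)$ satisfies $\Psi_X(\bar\zeta)\le O(\sqrt\varepsilon)$. For small $\varepsilon$ this forces $\bar\zeta<z_1$, and hence
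$$P\ge\Big(\frac1{z_1}-\eta\Big)\frac\ell{\sqrt\varepsilon}-1 .$$
Since $z_1>z_0$ and $\eta>0$ were arbitrary, the theorem follows. ∎
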